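# A Short Proof of the Lower Bounds for Cutting Plane Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Saha and Vishwanathan [1] showed that cutting plane methods can need $\Omega(1/\epsilon)$ iterations to train a linear Support Vector Machine (SVM) to accuracy $\epsilon$. Their strong lower bound, in which one dataset works for every $\epsilon$, rests on coupled recursions analyzed over three appendices. We prove it by completing a square: in suitable coordinates the iterates obey the single recursion $r\mapsto r(1-r)/(1+r)$. This also corrects a constant. On their dataset the error after $k$ steps is asymptotic to $1/(8k)$ rather than the stated $1/(4k)$, and we give a three point dataset which does attain $1/(4k)$. Their two weak lower bounds, for the hinge loss and the $F_1$-score, follow from one further lemma.

## 1 Introduction

Given examples $\mathbf x_i\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$, a linear SVM is trained by minimizing

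$$J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w),\qquad R_{\rm emp}(\mathbf w):=\frac1n\sum_{i=1}^n\big[1-y_i\langle\mathbf w,\mathbf x_i\rangle\big]_+ .\tag{1}$$

To optimize a multivariate discrepancy $\Delta$ such as $1-F_1$, Joachims [2] uses instead

$$R_{\rm emp}(\mathbf w):=\max_{\bar{\mathbf y}\in\{-1,1\}^n}\Big[\Delta(\mathbf y,\bar{\mathbf y})+\frac1n\sum_{i=1}^n\langle\mathbf w,\mathbf x_i\rangle(\bar y_i-y_i)\Big].\tag{2}$$

Both problems can be solved by the bundle method BMRM of Teo et al. [3], a cutting plane method which needs $O(1/\epsilon)$ iterations. Such rates are stated under one of two assumptions:

- **A1:** The examples have bounded norm.
- **A2:** $R_{\rm emp}$ has subgradients of bounded norm. For the upper bound, it is enough that those used by the algorithm are bounded.

Zhang et al. [1] proved that the rate $1/\epsilon$ cannot be improved. Their Theorem 2 treats the line search variant of BMRM, and their Theorems 5 and 6 treat the variant which solves a full quadratic program. We prove all three from the definition of the algorithm, on the same datasets. Two small errors in the original statements are documented in Appendix A.

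The main simplification concerns their Theorem 2. The original proof computes the step sizes, treats odd and even steps separately, and follows a primal and a dual sequence together. Ours computes no step size, treats all steps alike, and ends with one scalar sequence. For the other two theorems we keep the trajectory found in [1] and shorten its verification.

Several ingredients are known. Lacoste-Julien et al. [4] and Bach [5] relate methods of this kind to the Frank–Wolfe algorithm on the dual. Keeping only the weight vector and the aggregated intercept, as we do, appears in [4]. The zigzagging of Frank–Wolfe near a face of a polytope goes back to Canon and Cullum [6] and Wolfe [7]. Their bounds, of order $k^{-1-\delta}$, concern what is here the dual objective. Halbey et al. [8, 9] recently obtained lower bounds on curved domains by following planar Frank–Wolfe trajectories. Revealing one orthogonal direction per step is a classical device [10], applied to BMRM in [11] for a risk which is a maximum of linear functions.

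**Notation:** Vectors are bold, $\mathbf e_i$ is the $i$-th coordinate vector, and $\Delta_k$ is the probability simplex in $\mathbb R^k$. We write $[t]_+:=\max(t,0)$ and $[k]:=\{1,\dots,k\}$.

Section 2 recalls BMRM and Section 3 the two kinds of lower bound. The proofs are in Section 4, and Section 5 concludes.

## 2 BMRM

A *cut* at $\mathbf w$ is an affine function which lies below $R_{\rm emp}$ everywhere and equals it at $\mathbf w$. Its slope is thus a subgradient at $\mathbf w$. At step $k\ge1$, BMRM takes an arbitrary cut $\langle\mathbf a_k,\cdot\rangle+b_k$ at $\mathbf w_{k-1}$. Put $A_k:=(\mathbf a_1,\dots,\mathbf a_k)$ and $\mathbf b_k:=(b_1,\dots,b_k)^\top$. The resulting model of $J$ and its dual are

$$J_k(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\max_{i\in[k]}\{\langle\mathbf a_i,\mathbf w\rangle+b_i\},\qquad D_k(\boldsymbol\alpha):=\langle\mathbf b_k,\boldsymbol\alpha\rangle-\frac1{2\lambda}\|A_k\boldsymbol\alpha\|^2\quad(\boldsymbol\alpha\in\Delta_k).$$

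The two variants choose the next iterate as follows.

- **qp-bmrm** lets $\mathbf w_k$ be the minimizer of $J_k$.
- **ls-bmrm** starts from $\boldsymbol\alpha_1=(1)$. For $k\ge2$ it lets $\boldsymbol\alpha_k$ maximize $D_k$ on the segment from $(\boldsymbol\alpha_{k-1},0)$ to $\mathbf e_k$. It returns $\mathbf w_k=-\lambda^{-1}A_k\boldsymbol\alpha_k$.

## 3 Strong and Weak Lower Bounds

An iterate is $\epsilon$ accurate if its *gap* $J(\mathbf w_k)-\min J$ is at most $\epsilon$. In the terminology of [1], a lower bound on the number of steps needed is **strong** if one objective serves for all $\epsilon$, and **weak** if the objective may depend on $\epsilon$. Either kind shows that a matching upper bound is tight. As in the theorems of [1], we bound the gaps of the computed iterates $\mathbf w_1,\mathbf w_2,\dots$, and where several cuts are available we may specify which is taken.

## 4 Proving the Lower Bounds

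### 4.1 Strong Lower Bound for Linear SVMs using ls-bmrm

The dataset of [1] consists of the four pairs $(x,y)=\pm(1,1),\ \pm(\frac12,1)$, which satisfy **A1**. With $\lambda=\frac1{16}$,

$$J(w)=\frac{w^2}{32}+\frac12\Big[1-\frac w2\Big]_++\frac12[1-w]_+ .\tag{3}$$

Substituting $u:=w/2-1$ gives

$$J(w)=\tfrac18+\tfrac18\big(u^2+2|u|\big)\qquad\text{for }w\ge1.\tag{4}$$

By convexity the minimizer is $w^*=2$.

**Theorem 1** *Run* ls-bmrm *on (3) from $w_0=0$. Then $J(w_k)-J(w^*)\ge\frac1{12k}$ for every $k\ge1$, and*

$$\lim_{k\to\infty}k\,\big(J(w_k)-J(w^*)\big)=\tfrac18 .$$

The proof takes place in a plane. For $\boldsymbol\alpha\in\Delta_k$ put $w=-16A_k\boldsymbol\alpha$, and map $\boldsymbol\alpha$ to the point

$$(u,h):=\Big(\frac w2-1,\ \ w-8\langle\mathbf b_k,\boldsymbol\alpha\rangle\Big).$$

This map is affine and is unchanged by appending a zero to $\boldsymbol\alpha$. Since $D_k(\boldsymbol\alpha)=\langle\mathbf b_k,\boldsymbol\alpha\rangle-w^2/32$, we have

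$$1-8D_k(\boldsymbol\alpha)=u^2+h .$$

The three linear pieces of $R_{\rm emp}$ give three cuts. Their vertices in the simplex have the following images.

| Cut taken at | $(a,b)$ | Image $(u,h)$ |
|---|---|---|
| $w<1$, i.e. $u<-\frac12$ | $(-\frac34,1)$ | $(5,4)$ |
| $1<w<2$, i.e. $-\frac12<u<0$ | $(-\frac14,\frac12)$ | $(1,0)$ |
| $w>2$, i.e. $u>0$ | $(0,0)$ | $(-1,0)$ |

Let $(u_k,h_k)$ be the image of $\boldsymbol\alpha_k$. Then $(u_1,h_1)=(5,4)$, and each further step minimizes $u^2+h$ on the segment from the current point to the image of the new cut.

**Lemma 2** *For $k\ge2$ we have $|u_k|=r_k$ and $h_k=2r_k(1-r_k)$, where*

$$r_2=\frac13,\qquad r_{k+1}=\frac{r_k(1-r_k)}{1+r_k}.\tag{5}$$

**Proof** Suppose that $\rho:=\dfrac{h_k}{2(1+|u_k|)}$ lies in $(0,1)$. If $u_k>0$, the next segment ends at $(-1,0)$, so it is

$$h=2\rho(1+u),\qquad -1\le u\le u_k .$$

On it $u^2+h=(u+\rho)^2+\text{const}$, and hence $(u_{k+1},h_{k+1})=(-\rho,\,2\rho(1-\rho))$. If $-\frac12<u_k<0$, the segment ends at $(1,0)$, and the reflection $u\mapsto-u$ gives $(\rho,\,2\rho(1-\rho))$.

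At $(5,4)$ we have $\rho=\frac13=r_2$, and at $(\pm r_k,\,2r_k(1-r_k))$ we have $\rho=r_{k+1}$. Since (5) keeps $r_k$ in $(0,\frac13]$, one of the two cases always applies, and the lemma follows by induction. ■

**Proof of Theorem 1** By (5),

$$\frac1{r_{k+1}}-\frac1{r_k}=\frac2{1-r_k}\in(2,3].$$

Thus $1/r_k\le3k$ and $r_k\to0$. The increments therefore tend to $2$, and averaging them gives $kr_k\to\frac12$. For $k\geq2$ the gap is $(r_k^2+2r_k)/8$ by (4), and for $k=1$ it is $35/8$. Both claims follow. ■

No iterate lands on a kink, so Theorem 1 does not depend on how subgradients are selected.

### 4.2 Weak Lower Bound for Linear SVMs using qp-bmrm

Both remaining examples have $\lambda=1$ and $\mathbf w\in\mathbb R^{n+1}$, and $w_j$ now denotes a coordinate. For a constant $c>0$ and $i,k\in[n]$, define

$$\ell_i(\mathbf w):=c^2-cw_1-w_{i+1},\qquad \mathbf v_0:=c\,\mathbf e_1,\qquad \mathbf v_k:=c\,\mathbf e_1+\frac1k\sum_{i=1}^k\mathbf e_{i+1}.$$

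Then

$$\frac1k\sum_{i=1}^k\ell_i(\mathbf w)=c^2-\langle\mathbf v_k,\mathbf w\rangle.\tag{6}$$

The hinge loss dataset of [1] is $y_i=(-1)^i$, $\mathbf x_i=y_i(\sqrt n\,\mathbf e_1+n\,\mathbf e_{i+1})$. Its risk (1) is $R_{\rm emp}=\sum_{i=1}^n[\ell_i]_+$ with $c=1/\sqrt n$.

**Theorem 3** *On this dataset,* qp-bmrm *has a run from $\mathbf w_0=\mathbf e_1/\sqrt n$ with*

$$\min_{i\in[k]}J(\mathbf w_i)-\min J=\frac1{2k}+\frac1{4n}\qquad\text{for all }k\in[n].$$

*If $0<\epsilon\le1$ and $n=\lfloor1/\epsilon\rfloor$, this exceeds $\epsilon$ for all $1\le k<\frac2{3\epsilon}$.*

The following lemma supplies the run, both here and in Section 4.3.

**Lemma 4** *Let $m\le n$. Suppose that $R_{\rm emp}\ge\ell_i$ for all $i\in[m]$, and that $R_{\rm emp}=0$ on*

$$K:=\{\mathbf w: w_1=c,\ w_j\ge0\text{ for }j\ge2\}.$$

*Then* qp-bmrm *started at $\mathbf v_0$ may take the cuts $\ell_1,\dots,\ell_m$ in order. For $k\in[m]$ this gives $\mathbf w_k=\mathbf v_k$ and $J(\mathbf w_k)=\frac{c^2}2+\frac1{2k}$.*

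**Proof** Every $\mathbf v_k$ lies in $K$. Hence $\ell_k(\mathbf v_{k-1})=0=R_{\rm emp}(\mathbf v_{k-1})$, so $\ell_k$ is a cut at $\mathbf v_{k-1}$. Once $\ell_1,\dots,\ell_k$ have been taken, bounding their maximum by their average (6) gives

$$J_k(\mathbf w)\ge\tfrac12\|\mathbf w-\mathbf v_k\|^2+c^2-\tfrac12\|\mathbf v_k\|^2 .$$

Equality holds at $\mathbf v_k$, where these cuts agree. So $\mathbf w_k=\mathbf v_k$, and $J(\mathbf v_k)=\frac12\|\mathbf v_k\|^2=\frac{c^2}2+\frac1{2k}$. ■

**Proof of Theorem 3** All $\ell_i$ are nonpositive on $K$, so Lemma 4 applies with $m=n$ and gives $J(\mathbf w_k)=\frac1{2n}+\frac1{2k}$. To find $\min J$, use $[\ell_i]_+\ge\ell_i/(2n)$, identity (6), and $\|\mathbf v_n\|^2=2/n$:

$$J(\mathbf w)\ge\tfrac12\|\mathbf w\|^2+\tfrac12\big(\tfrac1n-\langle\mathbf v_n,\mathbf w\rangle\big)=\tfrac12\big\|\mathbf w-\tfrac12\mathbf v_n\big\|^2+\tfrac1{4n}.$$

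Equality holds at $\frac12\mathbf v_n$, where every $\ell_i$ vanishes. Thus $\min J=\frac1{4n}$, which proves the formula. Finally, if $n=\lfloor1/\epsilon\rfloor$ and $k<\frac2{3\epsilon}$, then $k\le n$ and $\frac1{2k}+\frac1{4n}>\frac{3\epsilon}4+\frac\epsilon4$. ■

### 4.3 Weak Lower Bound for the $F_1$-score using qp-bmrm

Let $\Delta=1-F_1$ in (2). In terms of true positives, false positives and false negatives, $F_1=2\,\mathrm{TP}/(2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$. The dataset of [1] has $n=\lceil1/\epsilon\rceil+1$ examples:

$$y_i=-1,\quad\mathbf x_i=-\tfrac n2\big(\tfrac1{\sqrt3}\mathbf e_1+\mathbf e_{i+1}\big)\quad(i<n),\qquad y_n=1,\quad\mathbf x_n=\tfrac n2\big(\sqrt3\,\mathbf e_1+\mathbf e_{n+1}\big).$$

**Theorem 5** *On this dataset,* qp-bmrm *has a run from $\mathbf w_0=\mathbf e_1/\sqrt3$ with*

$$\min_{i\in[k]}J(\mathbf w_i)-\min J\ge\frac12\Big(\frac1k-\frac1{n-1}\Big)\qquad\text{for all }k\in[n-1].$$

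*This exceeds $\epsilon$ for all $1\le k<\frac1{3\epsilon}$.*

**Proof** Put $c=1/\sqrt3$ and $\mathbf z_i:=\frac2ny_i\mathbf x_i$. Describing a labeling by its set $S$ of mistakes, (2) becomes

$$R_{\rm emp}(\mathbf w)=\max_{S\subseteq[n]}\Big[\Delta(S)-\sum_{i\in S}\langle\mathbf z_i,\mathbf w\rangle\Big].$$

Here $\Delta(S)=1$ if $n\in S$, and $\Delta(S)=\frac{|S|}{2+|S|}\le\frac{|S|}3$ otherwise.

For $i<n$, the choice $S=\{i\}$ shows that $R_{\rm emp}\ge\ell_i$. On $K$ we have $\langle\mathbf z_i,\mathbf w\rangle\ge\frac13$ for $i<n$ and $\langle\mathbf z_n,\mathbf w\rangle\ge1$. Every term of the maximum is therefore nonpositive on $K$, and $S=\emptyset$ gives $0$.

So Lemma 4 applies with $m=n-1$, and the bound follows from $\min J\le J(\mathbf w_{n-1})$. If $k<\frac1{3\epsilon}$, then $k\le n-1$ and the bound exceeds $\frac12(3\epsilon-\epsilon)=\epsilon$. ■

In Theorems 3 and 5 the subgradients used have norm $\sqrt{1+c^2}\le\sqrt2$. Thus **A2** holds along the run, which is the sense in which it holds for these examples in [1].

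The starting points are those of [1], and may themselves have small gap. To include step $0$ in the bounds when $m\ge2$, start instead at $c\,\mathbf e_1+\mathbf e_3$. This point admits the same first cut $\ell_1$ and has the same objective value as $\mathbf w_1$.

## 5 Outlook and Conclusion

Each lower bound of [1] comes from completing a square. For ls-bmrm the dual iterates bounce between the two arcs of $h=2|u|(1-|u|)$, and each bounce adds about $2$ to $1/|u|$. For qp-bmrm the iterates spread unit mass over one more coordinate at each step. Our arguments do not address the questions left open in [1] for qp-bmrm on SVMs, namely a strong lower bound and a lower bound under **A1**.

## Supplementary Material

The proofs in Section 4 do not depend on these appendices.

## A Two Corrections to the Statements in [1]

**The limit.** Theorem 2 of [1] gives the limit in our Theorem 1 as $\frac14$. The difference comes from equation (12) of [1], which concerns the first coordinate of $\boldsymbol\alpha_k$. Write $\boldsymbol\alpha_k=(\eta_k\boldsymbol\alpha_{k-1},1-\eta_k)$. Then

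$$\alpha_{2k+1,1}=\eta_{2k+1}\,\eta_{2k}\,\alpha_{2k-1,1},$$

and that equation omits the factor $\eta_{2k}$.

The omission can be checked on the first steps. From $w_1=12$, the next two line searches maximize

$$\eta-\tfrac92\eta^2\qquad\text{and}\qquad\tfrac12-\tfrac7{18}\eta-\tfrac1{32}\big(4-\tfrac83\eta\big)^2 .$$

Hence $\eta_2=\frac19$, $\eta_3=\frac58$ and $\alpha_{3,1}=\frac5{72}$, whereas equation (12) of [1] gives $\frac58$. In our coordinates $\alpha_{k,1}=h_k/4$, and Lemma 2 gives $r_3=\frac16$ and $h_3/4=\frac5{72}$.

**The rounding.** Theorem 5 of [1] takes $n=\lceil1/\epsilon\rceil$ and asserts that the gap exceeds $\epsilon$ for all $k<\frac2{3\epsilon}$. This can fail at the last such $k$: for $\epsilon=0.65$, $n=2$ and $k=1$, the gap is $0.625$. Rounding $n$ down, as in our Theorem 3, restores the assertion.

The other claim of that theorem, that at least $\lfloor\frac2{3\epsilon}\rfloor$ steps are needed, also holds with $n=\lceil1/\epsilon\rceil$. For $1\le k\le\frac2{3\epsilon}-1$ we have $18k+4n<16/\epsilon$, so the Cauchy–Schwarz inequality gives

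$$\frac1{2k}+\frac1{4n}=\frac{3^2}{18k}+\frac{1^2}{4n}\ge\frac{16}{18k+4n}>\epsilon .$$

## B A Dataset with Limit 1/4

The constant stated in [1] is attained by another dataset with $|x_i|\le1$.

**Proposition 6** *Take the examples $(1,1)$, $(\frac12,1)$, $(\frac16,-1)$, with $\lambda=\frac1{72}$ and $w_0=0$. Then the iterates of* ls-bmrm *satisfy $k\,(J(w_k)-\min J)\to\frac14$.*

**Proof** The cuts on $(-6,1)$, $(1,2)$ and $(2,\infty)$ are $(a,b)=(-\frac49,1)$, $(-\frac19,\frac23)$ and $(\frac1{18},\frac13)$. With $w=-72A_k\boldsymbol\alpha$, use the coordinates

$$u:=\frac{w-2}6,\qquad h:=2+\frac23u-4\langle\mathbf b_k,\boldsymbol\alpha\rangle .$$

The three cuts have images $(5,\frac43)$, $(1,0)$ and $(-1,0)$, and

$$\tfrac{17}9-4D_k(\boldsymbol\alpha)=u^2+h,\qquad J(w)=\tfrac{17}{36}+\tfrac14\big(u^2+2|u|\big)\quad\text{for }w\ge1 .$$

The middle cut is now taken when $-\frac16<u<0$. The point $(5,\frac43)$ has $\rho=\frac19<\frac16$, so the proof of Lemma 2 applies with $r_2=\frac19$. As before $kr_k\to\frac12$, and the gap is now $(r_k^2+2r_k)/4$. ■
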